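# Distances between Rankings of Similar Elements: A Tight Diaconis–Graham Inequality for Tree Metrics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kumar and Vassilvitskii asked for versions of Kendall's tau and Spearman's footrule that account for element weights, position weights and similarities, obey the triangle inequality, and stay within a constant factor of each other. They also wanted an exchange of duplicate results to be free. Their formulas charge for such an exchange, and with position weights their Kendall's tau violates the triangle inequality.

We study two distances that have neither defect. The generalized Kendall's tau $K$ is the least cost of a sequence of swaps, each priced by how different the two elements are and how far apart they stand. The generalized footrule $F$ sums the earth mover's distances between top-$k$ sets. Integer element weights are modeled by duplicates. Both distances reduce to the classical ones, and $F\le 2K$ always holds.

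We determine the order of the converse inequality for tree metrics. If the similarities of $n$ elements form a tree metric, then $K=O(\sqrt{\log n})F$ for all weights. This is tight for equally spaced points on a line with unit weights, and no footrule given by a norm on permutation matrices does better. For ultrametrics the factor is at most 8. For arbitrary metrics it is $O(\log n)$, which we do not know to be tight.

**Keywords.** Permutation distances, Kendall tau, Spearman footrule, earth mover's distance, discrepancy

## 1. INTRODUCTION

Two rankings can be compared by counting the operations that turn one into the other, or by measuring how far their contents have moved. Kendall's tau does the first and Spearman's footrule does the second. Diaconis and Graham [5] proved that the answers agree up to a factor of two. Kumar and Vassilvitskii [10] asked whether this agreement survives when the elements are search results. We list their requirements in the form we need.

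(1) *Richness.* A distance should reflect the weight of an element, the importance of a position, and a metric $D$ between elements. In particular, exchanging identical results should cost nothing.

(2) *Basic properties.* It should obey the triangle inequality, be unaffected by relabeling, and scale with its parameters.

(3) *Generalization.* With unit parameters it should be a classical distance.

(4) *Equivalence.* The Kendall and footrule versions should be close.

The generalized Kendall's tau of [10] is a weighted sum over inversions, and it misses two of these goals. Suppose duplicates stand at the two ends of a list of length $N$, with everything else at distance 1 from them. Exchanging them leaves the user's view unchanged, but it is charged $2(N-2)$. Also, with the position weights $\delta_1=1$, $\delta_2=1/2$ of the example in [10], reversing three elements is charged $33/16$. Three adjacent swaps perform the same reversal and are charged $1/4+1+1/4$ in total.

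So the question behind [10] remains. Once similar results are interchangeable and the triangle inequality holds, does counting operations still agree with measuring movement?

### 1.1 Our contributions

We define distances $K$ and $F$ that meet requirements (1)–(3). Both are extremal. Given the price of a single swap, $K$ is the largest distance that respects it, and $F/2$ is the largest distance below $K$ that comes from a seminorm on permutation matrices.

Our main result (Theorem 15) is that requirement (4) fails for this pair, by a factor that we determine for tree metrics: the worst-case value of $K/F$ is $\Theta(\sqrt{\log n})$. Tree metrics include taxonomies and differences of relevance scores. The upper bound allows all nonnegative position weights and all positive integer element weights. The lower bound uses unit weights and $D_{xy}=|x-y|$.

We also prove $K\le 8F$ for ultrametrics and $K=O(\log n)F$ for all metrics. Finally, we show that the gap comes from indivisibility. For every metric, the classical constants return in the limit when elements and positions are replicated.

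## 2. RELATED WORK

Our starting point is [10], from which we take the three kinds of weights and the splitting of a weighted element into unit pieces. Our distances differ from theirs, so our bounds neither imply nor contradict their inequality.

Sorting by swaps has been studied when the price depends only on the positions or only on the elements. Petersen and Tenner [15] showed that if exchanging positions $i$ and $j$ costs $|i-j|$, then the optimum is half the footrule. Farnoud and Milenkovic [7] solved the case of weighted path metrics and gave constant-factor approximations for general prices. They developed such distances axiomatically in [8]. Lemma 6 below is essentially the path case of these results. Our price is a product of two metrics, one on positions and one on elements. LambdaRank [2] weights swaps by a product of this kind.

Our footrule is close in spirit to the maximized effectiveness difference of Tan and Clarke [17]. Fox and Wei [9] give a Diaconis–Graham inequality for a different earth mover's distance, taken between the graphs of two permutations.

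Several tools come from elsewhere. Comparing earth mover's distance with random trees goes back to Charikar [3]. Lemma 10 quantifies the monotonicity of minimizers on a lattice, a principle due to Topkis [18]. A randomly biased cost was recently used to obtain an $O(\sqrt{\log n})$ competitive ratio for online matching on the line [13], matching the lower bound of [14]. Our random tilt is a device of the same kind, and we claim no priority for it.

Our lower bound borrows three ideas from discrepancy theory [4, 16]: badly approximable lattices, averaging over translations, and summing over rectangle shapes. It also uses the merging of rectangles from bootstrap percolation [1].

## 3. BASIC DEFINITIONS

A ranking $\sigma$ is a bijection from a set of $N$ *items* to the positions $1,\dots,N$. We write $\sigma^{[k]}$ for its top $k$ items. The classical Kendall's tau counts the pairs that $\sigma$ and $\tau$ order differently, and the classical footrule is $\sum_x|\sigma(x)-\tau(x)|$.

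**Theorem 1** (Diaconis–Graham [5]). *The classical footrule lies between the classical Kendall's tau and twice that value.*

### 3.1 Element similarities and weights

Let $D$ be a pseudometric on the items. Items at distance zero are *duplicates*. A class of duplicates is an *element*, and $n\ge2$ denotes the number of elements.

An element $x$ of integer weight $w_x$ is represented by $w_x$ consecutive duplicates, so that $N=\sum_x w_x$. Positions and swaps always refer to this expanded list. Our upper bounds depend on $n$ and not on $N$.

We call $D$ a *tree metric* if the items can be placed at vertices of an edge-weighted tree so that $D$ is the path length. It is an *ultrametric* if $D_{xz}\le\max(D_{xy},D_{yz})$ for all $x,y,z$.

### 3.2 Position weights

Let $\delta_k\ge0$ be the weight of the step from position $k$ to position $k+1$, and let $p_i=\sum_{k<i}\delta_k$. A *swap* exchanges the items $x,y$ at any two positions $i<j$. We set
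$$\text{area}=D_{xy}(p_j-p_i),\qquad \text{cost}=D_{xy}\Big(2(p_j-p_i)-\max_{i\le k<j}\delta_k\Big).$$
The second factor in the cost is the price of making the exchange through adjacent swaps, using the heaviest step once and each other step twice [7]. For unit $\delta$ it equals $2(j-i)-1$, the number of inversions of a transposition. This value is forced if the cost is to be $D_{xy}$ times a function of the positions and is to agree with Kendall's tau.

### 3.3 The general definition

For sets of items of equal size, $\mathrm{EMD}(X,Y)$ is the minimum of $\sum_{x\in X}D_{x,f(x)}$ over bijections $f:X\to Y$.

**Definition 2** (Generalized Kendall's tau). *$K(\sigma,\tau)$ is the least total cost of a sequence of swaps that turns $\sigma$ into $\tau$.*

**Definition 3** (Generalized footrule). *$F(\sigma,\tau)=2T(\sigma,\tau)$, where*
$$T(\sigma,\tau)=\sum_{k=1}^{N-1}\delta_k\,\mathrm{EMD}(\sigma^{[k]},\tau^{[k]}).$$

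In proofs we use $A(\sigma,\tau)$, the least total area of a sequence of swaps. The cost of a swap lies between its area and twice its area, so
$$A\le K\le 2A. \tag{1}$$

*Example.* Let $\sigma=[abc]$, $\tau=[cba]$, $\delta_1=\delta_2=1$, $D_{ab}=D_{bc}=1$ and $D_{ac}=t\le1$. Then $K=3t$ and $F=4t$. These are the classical values when $t=1$, and they vanish when $a$ and $c$ are duplicates.

## 4. PROPERTIES

### 4.1 Basic characteristics

By their definitions, $K$, $A$ and $T$ are symmetric and obey the triangle inequality. They are unaffected by relabeling, homogeneous in $\delta$ and in $D$, and zero on an exchange of duplicates.

A swap of $x,y$ at positions $i<j$ changes the top-$k$ set only for $i\le k<j$, and there it replaces $x$ by $y$. So $T$ of a swap is at most its area, and
$$T\le A\le K. \tag{2}$$

We first check requirement (3), together with the element-weighted case of [10].

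**Lemma 4.** *Suppose that $\delta\equiv1$, that distinct elements are at distance 1, and that duplicates are consecutive in $\sigma$ and in $\tau$. Then $K=\sum w_xw_y$ over the inverted pairs of elements. Also $F=\sum_x w_x s_x$, where $s_x$ is the number of positions by which the block of $x$ moves.*

*Proof.* Count the pairs of items whose elements stand in the order opposite to $\tau$. This count starts at $\sum w_xw_y$ and ends at zero. A swap of duplicates does not change it, and any other swap changes it by at most $2(j-i)-1$. Bubble sort attains the bound.

For the footrule, $2\,\mathrm{EMD}(\sigma^{[k]},\tau^{[k]})$ is the sum over $x$ of the absolute difference between the numbers of copies of $x$ in the two sets. Summed over $k$, the term for $x$ gives $w_xs_x$. ∎

By the triangle inequality, $K$ is the largest pseudometric that charges each swap at most its cost. There is a matching statement for the footrule. Call $L$ a *linear footrule* if
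$$L(\sigma,\tau)=\Big\|\sum_x\phi(x,\sigma(x))-\sum_x\phi(x,\tau(x))\Big\|$$
for some vectors $\phi(x,i)$ and some seminorm.

**Lemma 5.** *$T$ is the largest linear footrule that is at most $K$.*

*Proof.* By Kantorovich duality, $\mathrm{EMD}(X,Y)$ is a seminorm of the difference of the indicator vectors of $X$ and $Y$. So $T$ is a linear footrule, and $T\le K$ by (2).

Now let $L\le K$ be a linear footrule, and put $\psi_k(x)=\phi(x,k)-\phi(x,k+1)$. An adjacent swap shows that $\|\psi_k(x)-\psi_k(y)\|\le\delta_kD_{xy}$. Moreover,
$$\sum_x\phi(x,\sigma(x))=\sum_x\phi(x,N)+\sum_{k<N}\ \sum_{x\in\sigma^{[k]}}\psi_k(x). \tag{3}$$
Subtract the same identity for $\tau$, and pair the terms along optimal bijections. This gives $L\le T$. ∎

### 4.2 From groupings to swaps

All our upper bounds use the following sorting procedure [7, 15].

**Lemma 6.** *If $\pi$ and $\pi'$ agree outside a set of items of diameter $d$, then $A(\pi,\pi')\le\frac d2\sum_x|p_{\pi(x)}-p_{\pi'(x)}|$.*

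*Proof.* List the misplaced items in the order of $\pi$. They occupy the same set of positions in both rankings. The first must move down the list and the last must move up. So two consecutive ones, $x$ and $y$ at positions $i<j$, satisfy $\pi'(x)\ge j$ and $\pi'(y)\le i$.

Swapping them has area at most $d(p_j-p_i)$ and lowers the sum by $2(p_j-p_i)$. It also lowers the unweighted displacement, so the procedure terminates. ∎

Fix $\sigma$ and $\tau$. Give each item $x$ two *marks*, a plus mark at position $\sigma(x)$ and a minus mark at position $\tau(x)$. Each position then carries one mark of each sign. The diameter of a set of marks is that of the corresponding items.

The *profile* of a set of marks is the function $g$ on $\{0,\dots,N\}$ that counts, with signs, its marks at positions at most $k$. The set is *balanced* if $g(N)=0$. Its *load* is
$$\|g\|=\sum_{k=1}^{N-1}\delta_k|g(k)|.$$

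A *grouping* is a partition of all the marks into balanced sets. It defines a ranking: in each group, the item with the $j$th plus mark goes to the position of the $j$th minus mark.

**Lemma 7.** *Let $\pi$ be the ranking of a grouping.*

*(a) If each group consists of all the marks of one element, then $A(\pi,\tau)=0$.*

*(b) If all loads are zero, then $A(\pi,\sigma)=0$.*

*(c) Suppose that some groups, whose union has diameter at most $d$, are repartitioned into balanced sets, giving the ranking $\pi'$. Then $A(\pi,\pi')$ is at most $d/2$ times the total load of the removed and the created groups.*

*Proof.* In (a), the two rankings differ only by permuting duplicates.

Consider a group with profile $g$. Among the items with a plus mark in it, exactly $|g(k)|$ cross the step from $k$ to $k+1$ when passing from $\sigma$ to $\pi$. Hence the sum of $|p_{\sigma(x)}-p_{\pi(x)}|$ over these items equals the load. Lemma 6 now gives (b). It also gives (c), once the displacement from $\pi$ to $\pi'$ is bounded by the displacements of both from $\sigma$. ∎

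**Theorem 8.** *If $D$ is an ultrametric, then $A\le8T$.*

*Proof.* Scale $D$ so that its nonzero values exceed 1. For $\ell\ge0$, group the marks by the equivalence relation $D\le2^\ell$, and let $\Lambda_\ell$ be the total load. Merging groups does not increase the total load, so Lemma 7 gives $A\le\sum_\ell2^{\ell+1}\Lambda_\ell$.

Fix $k$ and an optimal bijection from $\sigma^{[k]}$ to $\tau^{[k]}$. At level $\ell$, the sum of $|g(k)|$ over the groups is at most twice the number of matched pairs at distance more than $2^\ell$. A pair at distance $d$ therefore contributes at most $\delta_k\sum_{2^\ell<d}2^{\ell+2}\le8\delta_kd$. ∎

**Theorem 9.** *For every $D$, $A=O(\log n)\,T$.*

*Proof.* By [6], there is a random ultrametric $D'\ge D$ on the $n$ elements with $\mathbb E D'_{xy}=O(\log n)D_{xy}$ for all $x,y$. Then $A_D\le A_{D'}\le8T_{D'}$. Using the bijections that are optimal for $D$ shows that $\mathbb E\,T_{D'}=O(\log n)T_D$. ∎

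### 4.3 The upper bound for tree metrics

Fixed groups can lose a constant multiple of $T$ at each of $\log n$ scales. To do better, we let the marks near a group boundary choose their side. The choices at consecutive scales must nearly agree, and we arrange this by minimizing a randomly tilted load.

For $0\le q\le1/2$, put
$$\mu(c)=\sum_k\delta_kc(k),\qquad \|c\|_q=\|c\|-q\,\mu(c).$$
The function $\|\cdot\|_q$ is subadditive, and $\frac12\|c\|\le\|c\|_q\le\frac32\|c\|$. Fix an integer $J\ge1$ and let $\epsilon=1/(2J+2)$. The *tilt* $q$ is drawn uniformly from $\{\epsilon,2\epsilon,\dots,J\epsilon\}$.

**Lemma 10.** *Let $\mathcal C$ be a finite nonempty family of profiles, closed under pointwise minimum and maximum. For each $t\in[0,1/2]$, let $c_t$ minimize $\|\cdot\|_t$ over $\mathcal C$, with value $V_t$. Put $\rho_q=\|c_{q+\epsilon}-c_{q-\epsilon}\|$. Then $\mathbb E\rho_q\le12V_0/J$, and for every tilt $q$ and every $c\in\mathcal C$,*
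$$\|c-c_q\|\le\frac2\epsilon\big(\|c\|_q-V_q\big)+\rho_q .$$

*Proof.* Write $\bar c=c_{q+\epsilon}$ and $\underline c=c_{q-\epsilon}$. For every $t$,
$$\|c\wedge\bar c\|_t+\|c\vee\bar c\|_t=\|c\|_t+\|\bar c\|_t.$$
Taking $t=q+\epsilon$ and using the minimality of $\bar c$, we get $\|c\wedge\bar c\|_{q+\epsilon}\le\|c\|_{q+\epsilon}$. Therefore
$$\|c\|_q-V_q\ \ge\ \|c\|_q-\|c\wedge\bar c\|_q\ \ge\ \epsilon\big(\mu(c)-\mu(c\wedge\bar c)\big)=\epsilon\|(c-\bar c)^+\|.$$
The same argument with $c\vee\underline c$ gives $\|c\|_q-V_q\ge\epsilon\|(\underline c-c)^+\|$.

Taking $c=c_q$ shows that $\underline c\le c_q\le\bar c$ wherever $\delta_k>0$. At those $k$, every $c$ satisfies
$$|c-c_q|\le(c-\bar c)^++(\underline c-c)^++(\bar c-\underline c).$$
This proves the stated inequality.

It also shows that $\rho_q=\mu(c_{q+\epsilon})-\mu(c_{q-\epsilon})$. The sum over the $J$ tilts telescopes to at most four terms, and each satisfies $|\mu(c_t)|\le\|c_t\|\le2V_t\le3V_0$. ∎

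Now let $D$ be a tree metric. Remove the leaves, and suppress the degree-two vertices, that hold no item. At most $2n$ vertices remain, and we call them *original*. Both $A$ and $T$ are continuous and homogeneous in the edge lengths, so we may assume that the lengths are positive integers.

Subdivide the tree into unit edges, root it at an original vertex of depth 0, and attach an infinite path above the root. Let $u{\downarrow}j$ be the set of descendants exactly $j$ levels below $u$. Let $S_u$ be the set of marks in the subtree of $u$, and let $h_u$ be its profile. Any bijection from $\sigma^{[k]}$ to $\tau^{[k]}$ sends at least $|h_u(k)|$ pairs across the edge above $u$. Hence
$$\sum_u\|h_u\|\le T. \tag{4}$$

For an integer $r\ge1$, a *cut of $(u,r)$* is a balanced subset of $S_u$ that contains every mark of $S_u$ lying at least $r-1$ levels below $u$. The set $S_u$ is always a cut, and it is the only one when $r=1$. The definition gives the following property.

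(P) If $j+r'\le r$, then a union of cuts of $(v,r')$, one for each $v\in u{\downarrow}j$, is a cut of $(u,r)$.

Let $\mathcal C(u,r)$ be the family of profiles of cuts of $(u,r)$. Each mark is required, forbidden or optional. So $\mathcal C(u,r)$ consists of all integer functions with $c(0)=c(N)=0$ whose increments $c(i)-c(i-1)$ lie in prescribed intervals. Such a family is closed under minimum and maximum, and Lemma 10 applies.

For the tilt $q$, write $c(u,r)$, $V(u,r)$ and $\rho(u,r)$ for the quantities in that lemma, and let $Z(u,r)$ be a cut with profile $c(u,r)$. When $u$ is the root or lies above it, we take $Z(u,r)$ to be the set of all marks, whose profile is zero. Define
$$e(u,r)=\|c(u,r)-c(u,2r)\|+\Big\|\sum_{v\in u\downarrow r}c(v,r)-c(u,2r)\Big\|.$$
In the sums below, $r$ ranges over $1,2,4,\dots$ and $u$ ranges over all vertices.

**Lemma 11.** *For every tilt, $A\le18\sum_r\sum_ue(u,r)$.*

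*Proof.* Let $r^*$ be a power of two that exceeds the maximum depth by at least 2, and choose $s$ uniformly modulo $r^*$. For $r\le r^*$, an *$r$-hub* is a vertex whose depth is congruent to $s$ modulo $r$. For each $r$-hub $u$, let
$$G(u,r)=Z(u,r)\setminus\bigcup_{v\in u\downarrow r}Z(v,r).$$
The subtracted sets are disjoint, and $Z(v,r)\subseteq S_v\subseteq Z(u,r)$. So the nonempty sets $G(u,r)$ form a grouping $\mathcal G_r$, and the load of $G(u,r)$ is at most $e(u,r)$.

Lemma 7(a) applies to $\mathcal G_1$. Lemma 7(b) applies to $\mathcal G_{r^*}$: below the root the empty set is a cut of $(u,r^*)$, so every $c(u,r^*)$ has load zero. It remains to pass from $\mathcal G_r$ to $\mathcal G_{2r}$.

Call an $r$-hub $t$ *odd* if it is not a $2r$-hub. For such $t$, put
$$G'(t)=Z(t,r)\setminus\bigcup_{u\in t\downarrow r}Z(u,2r).$$
Its load is at most $e(t,r)+\sum_{u\in t\downarrow r}e(u,r)$. Process the odd hubs from the deepest upward. At $t$:

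- remove $G(t,r)$, the groups $G(u,r)$ for $u\in t{\downarrow}r$, and the groups $G'(v)$ for $v\in t{\downarrow}2r$;
- create $G'(t)$ and the groups $G(u,2r)$ for $u\in t{\downarrow}r$.

Both collections partition $Z(t,r)\setminus\bigcup_{y\in t\downarrow 3r}Z(y,2r)$. The marks of this set lie fewer than $5r$ levels below $t$, so its diameter is at most $10r$. Far above the root all these sets are empty. The process therefore reaches $\mathcal G_{2r}$ in finitely many steps.

Each $G(\cdot,r)$ is removed once, each $G(\cdot,2r)$ is created once, and each $G'$ is created once and removed once. By Lemma 7(c), the area used is at most
$$5r\Big(3\sum_{r\text{-hubs }u}e(u,r)+\sum_{2r\text{-hubs }u}e(u,2r)\Big).$$
A given vertex is an $r$-hub with probability $1/r$. So the expectation over $s$ is $15\sum_ue(u,r)+\frac52\sum_ue(u,2r)$. Summing over $r$ completes the proof. ∎

**Lemma 12.** *$\mathbb E_q\sum_r\sum_ue(u,r)=O\big(J+\frac{\log n}{J}\big)\,T$.*

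*Proof.* By (P), both $c(u,r)$ and $\sum_{v\in u\downarrow r}c(v,r)$ belong to $\mathcal C(u,2r)$. Lemma 10 and subadditivity give
$$e(u,r)\le\frac2\epsilon\Big(V(u,r)+\sum_{v\in u\downarrow r}V(v,r)-2V(u,2r)\Big)+2\rho(u,2r).$$
Let $\Phi(r)=\sum_uV(u,r)$. Each vertex has exactly one ancestor $r$ levels above it, so the bracket sums over $u$ to $2\Phi(r)-2\Phi(2r)$. This telescopes in $r$, and $\Phi(1)\le\frac32T$ by (4). Thus
$$\sum_r\sum_ue(u,r)\le12(J+1)T+2\sum_r\sum_u\rho(u,r). \tag{5}$$

To bound the last sum, let $H(a)$ be the sum of $\|h_u\|$ over the vertices at depth $a$. Split the integers after each depth of an original vertex. This gives at most $2n+1$ intervals, which we call *runs*. The function $H$ has a constant value $H(L)$ on each run $L$, and it vanishes on the two infinite runs. By (4), the sum of $|L|H(L)$ over the finite runs is at most $T$.

Consider a window $I=\{a,\dots,a+r-1\}$ and the vertices $u$ at depth $a$. If $I$ lies in one run, then $S_u$ is the only cut of $(u,r)$, and $\rho(u,r)=0$. Otherwise, Lemma 10 and (P) with $r'=1$ give
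$$\sum_{u\text{ at depth }a}\mathbb E\rho(u,r)\le\frac{12}J\min_{b\in I}H(b).$$
Runs shorter than $r/(4n+2)$ cover at most half of $I$. Hence
$$\min_{b\in I}H(b)\le\frac2r\sum_{L:\ |L|\ge r/(4n+2)}|L\cap I|\,H(L).$$
At most $2r$ windows of length $r$ meet a run $L$ without lying inside it. So, after summing over windows and over $r$, the coefficient of $H(L)$ for a finite run is at most
$$\sum_{r\le(4n+2)|L|}4\min(|L|,r)=O(|L|\log n).$$
The last sum in (5) therefore has expectation $O(T\log n/J)$. ∎

Taking $J=\lceil\sqrt{\log n}\,\rceil$ in Lemmas 11 and 12, we obtain
$$A=O(\sqrt{\log n})\,T\quad\text{for every tree metric.} \tag{6}$$

### 4.4 Tightness

Let the items and the positions both be $0,\dots,n-1$, with $D_{xy}=|x-y|$ and $\delta\equiv1$. Draw a ranking $\pi$ as the points $(x,\pi(x))$. A swap replaces two opposite corners of an axis-parallel rectangle by the other two, and its area is the area of that rectangle. We use the word *swap* for this operation on any finite multiset of points in the plane. Swaps with a side of length zero change nothing and are ignored.

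We will show that each of about $\log n$ rectangle shapes must be paid for separately. The obstacle is that a very small rectangle fits inside boxes of many shapes, so it might serve all of them at once. The next lemma shows that small swaps cannot do the work where there are few points.

**Lemma 13.** *Let $\kappa\ge k\ge1$ be integers and let $M=48\kappa^4$. Let a finite multiset in $\mathbb Z^2$ evolve by a finite sequence of swaps. Suppose that $B=[-4M,5M]^2$ never holds more than $\kappa$ points, that $[0,M]^2$ holds at least $k$ points at some time, and that $[-M,2M]^2$ is empty at some time. Then*
$$\Sigma:=\sum\min(a,M)\min(b,M)\ \ge\ kM^2/8,$$
*where $a,b$ are the sides of a swap, and the sum is over the swaps that have a corner in $B$ and are not $1\times1$.*

*Proof.* Suppose that $\Sigma<kM^2/8$. We first show that few sites are ever occupied. All distances in this proof are $\ell_\infty$ distances.

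Given a multiset of points, start from singletons and repeatedly merge two parts whose bounding boxes are within distance 1. The result is the finest partition whose bounding boxes are pairwise at distance at least 2, so it does not depend on the order of merging. Call its parts *clusters*. By induction, the box of a cluster with $j$ points has sides at most $j-1$. We need two facts.

(a) A $1\times1$ swap preserves the box and the two coordinate multisets of every cluster. To see this, merge the two swapped points first.

(b) Suppose that $P$ and $P'$ have at most $\kappa$ points each and agree outside a rectangle $R$. Then they have the same clusters, apart from clusters contained in the $2\kappa$-neighborhood $R^+$ of $R$. Indeed, $P$ and $P'$ can be clustered separately inside each cluster of $P\cup P'$. Such a cluster either has no point in $R$, in which case $P$ and $P'$ agree on it, or it lies in $R^+$.

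At each time, form the clusters of the points in $B$. Let $W=[-z,M+z]^2$, with $z$ uniform in $\{2M,\dots,3M-1\}$. Let $X$ and $Y$ be the multisets of first and second coordinates of the points in clusters whose boxes meet $W$. A swap with rectangle $R$ leaves $(X,Y)$ unchanged in each of the following cases.

- It has no corner in $B$.
- $R^+$ is disjoint from $W$. This follows from (b).
- $R^+\subseteq W$. By (b), the clusters whose boxes miss $W$ are unchanged, and the swap itself preserves the coordinate multisets.
- It is $1\times1$ and $R^+$ meets $W$. Then $R\subseteq B$, and (a) applies.

So $(X,Y)$ changes only at a swap counted in $\Sigma$, and only if $R^+$ meets $W$ without lying inside it. This has probability at most
$$\min\Big(1,\frac{\max(a,b)+4\kappa}M\Big)\le\frac{5\kappa}M\min(a,M)\min(b,M).$$
For some $z$, therefore, $(X,Y)$ changes at most $5\kappa\Sigma/M\le5\kappa^2M$ times. Every occupied site of $W$ belongs to the current $X\times Y$. Hence at most $\kappa^2(1+5\kappa^2M)\le6\kappa^4M$ sites of $[-M,2M]^2$ are ever occupied.

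The lower left corner of a swap is occupied either before or after it. So at most $6\kappa^4M=M^2/8$ unit cells of $[-M,2M]^2$ are used by $1\times1$ swaps.

Now let $\Pi=[x_1,x_2]\times[y_1,y_2]$ be a random rectangle. Its coordinates are independent and uniform among the half-integers, with $x_1,y_1\in(-M,0)$ and $x_2,y_2\in(M,2M)$. Each corner is uniform among $M^2$ cell centers. With probability at least $1/2$, no corner of $\Pi$ lies in a cell used by a $1\times1$ swap.

The number of points in $\Pi$ is zero at one time and at least $k$ at another. A swap changes this number by at most one. It does so only if exactly one of its corners lies in $\Pi$, and in that case its rectangle contains a corner of $\Pi$. So, with probability at least $1/2$, at least $k$ of the swaps counted in $\Sigma$ contain a corner of $\Pi$.

A given swap contains a given corner with probability at most $\min(a,M)\min(b,M)/M^2$. Thus $k/2\le4\Sigma/M^2$, a contradiction. ∎

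We next remove the bound on the number of points. The idea is that crowding a region is itself expensive. Put
$$\omega(a,b)=\min(a,1)\,\min(b,1)\,\min\big(1,\max(a,b)\big)^{1/8}.$$

**Lemma 14.** *Let $P,P'\subset\mathbb R^2$ be disjoint sets of $n$ points, such that every axis-parallel $4\times4$ square holds at most one point of $P\cup P'$. Then every sequence of swaps from $P$ to $P'$ satisfies $\sum\omega(a,b)=\Omega(n)$.*

*Proof.* For $v\in\mathbb Z^2$, let $k_v$ be the largest number of points that $v+[0,1)^2$ holds at any one time. Let $\kappa_v=\sum_{\|u-v\|_\infty\le5}k_u$. Fix $v$ with $k_v\ge1$, put $M=48\kappa_v^4$, and apply the map
$$(x,y)\mapsto\big(\lfloor M(x-v_1)+\xi\rfloor,\ \lfloor M(y-v_2)+\eta\rfloor\big),$$
where $\xi,\eta$ are independent and uniform in $[0,1)$. This map takes swaps to swaps.

The preimage of $B$ lies in $v+[-5,6)^2$, and the image of $v+[0,1)^2$ lies in $[0,M]^2$. The preimage of $[-M,2M]^2$ lies in a $4\times4$ square, so it is empty at the start or at the end. Thus Lemma 13 applies with $k=k_v$ and $\kappa=\kappa_v$.

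The rounded sides of a swap are independent, with means $Ma$ and $Mb$. If $\max(a,b)\le1/M$, both rounded sides are at most 1. Taking expectations in Lemma 13 and using Jensen's inequality, we get
$$\sum\min(a,1)\min(b,1)\ge k_v/8,$$
where the sum is over the swaps with a corner in $v+[-5,6)^2$ and with $\max(a,b)>1/M$. Since $M^{1/8}\le2\sqrt{\kappa_v}$, the sum of $\omega$ over these swaps is at least $k_v/(16\sqrt{\kappa_v})$.

Each swap is counted for at most $4\cdot121$ values of $v$. Also $\sum_v\sqrt{\kappa_v}\le121\sum_v\sqrt{k_v}$. By Cauchy–Schwarz, with sums over the $v$ having $k_v\ge1$,
$$\sum_v\frac{k_v}{\sqrt{\kappa_v}}\ \ge\ \frac{(\sum_v\sqrt{k_v})^2}{\sum_v\sqrt{\kappa_v}}\ \ge\ \frac1{121}\sum_v\sqrt{k_v}\ \ge\ \frac n{121}.$$
The last step holds because the points of $P$ lie in distinct unit squares. ∎

We can now prove the main result.

**Theorem 15** (Diaconis–Graham inequality with similarities). *For all nonnegative position weights, all positive integer element weights and all rankings, $F\le2K$. Moreover:*

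*(a) if $D$ is an ultrametric, then $K\le8F$;*

*(b) if $D$ is a tree metric, then $K=O(\sqrt{\log n})\,F$;*

*(c) for every $D$, $K=O(\log n)\,F$;*

*(d) for infinitely many $n$, with $D_{xy}=|x-y|$ and unit weights, there are rankings with $K=\Omega(n^2\log n)$ and $F=O(n^2\sqrt{\log n})$.*

*All implied constants are absolute.*

*Proof.* The bound $F\le2K$ is (2). Parts (a), (b) and (c) follow from (1) together with Theorem 8, inequality (6) and Theorem 9, respectively.

For (d), let $n$ be a large even Fibonacci number and let $\gamma$ be the preceding Fibonacci number, which is coprime to $n$. We use the standard bound for Fibonacci lattices [12, Chapter 5]: for integers $x,y$,
$$y\equiv\gamma x,\ \ x\not\equiv0\pmod n\quad\Longrightarrow\quad|xy|\ge n/3. \tag{7}$$
For a shift $\beta$ chosen below, let
$$\sigma(x)=(\gamma x+\beta)\bmod n,\qquad\tau(x)=(\gamma x+\beta+n/2)\bmod n.$$

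*The footrule is small.* First take $\beta=0$. Let $\nu$ be the indicator of the points of $\sigma$ minus that of the points of $\tau$, viewed on $\mathbb Z_n^2$. Its Fourier transform equals $2n$ on the set $\Gamma$ of pairs $(u,v)$ with $v$ odd and $u+\gamma v\equiv0$, and vanishes elsewhere. Take representatives with $0<|u|,|v|\le n/2$. With $\zeta=e^{2\pi i/n}$, put
$$f(x,y)=\frac2n\sum_{(u,v)\in\Gamma}\frac{\zeta^{ux+vy}}{(1-\zeta^{-u})(1-\zeta^{-v})}.$$
Then $\nu(x,y)=f(x,y)-f(x-1,y)-f(x,y-1)+f(x-1,y-1)$. Since $|1-\zeta^u|\ge4|u|/n$, Parseval's identity bounds the mean of $|f|^2$ by $O(n^2)\sum_\Gamma(uv)^{-2}$.

Consider the pairs with $2^j\le v<2^{j+1}$. By (7), their values of $u$ are at distance at least $n/(6\cdot2^j)$ from zero and from one another. They therefore contribute $O(n^{-2})$ to the sum, and the same holds for negative $v$. So the mean of $|f|^2$ is $O(\log n)$.

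Translate both point sets by a uniform element of $\mathbb Z_n^2$. This only changes $\beta$. On the line, $T=\sum_{x,k}|h(x,k)|$, where $h(x,k)$ is the signed number of points in $[0,x]\times[0,k]$. Each $h(x,k)$ is an alternating sum of four values of $f$, each taken at a uniformly distributed point. Hence $\mathbb E|h(x,k)|=O(\sqrt{\log n})$, and some $\beta$ gives $T=O(n^2\sqrt{\log n})$.

*Kendall's tau is large.* The two point sets are disjoint. Suppose that two of the $2n$ points differ by $(x,y)$, with $|x|,|y|<n/2$. Then $2y\equiv2\gamma x\pmod n$, which forces $x\ne0$, and (7) gives $|xy|\ge n/12$.

For each power of two $\lambda\in[1,n/10]$, divide the first coordinate by $\lambda$ and the second by $n/(200\lambda)$. A $4\times4$ square now corresponds to a rectangle with sides less than $n/2$ and area $16n/200<n/12$. So Lemma 14 applies. For any sequence of swaps from $\sigma$ to $\tau$, we get
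$$\sum_\lambda\ \sum_{\text{swaps}}\omega\Big(\frac a\lambda,\frac{200\lambda b}n\Big)=\Omega(n\log n), \tag{8}$$
where $a,b$ are the original sides.

Let $\theta(s)=\min(s^{1/8},1/s)$. For all $a',b'>0$,
$$\omega(a',b')\le a'b'\,\theta(\max(a',b'))\le a'b'\big(\theta(a')+\theta(b')\big).$$
The sum of $\theta$ along any geometric progression of ratio 2 is $O(1)$. So a swap contributes $O(ab/n)$ to the left side of (8). Hence the total area is $\Omega(n^2\log n)$, and $K\ge A$ completes the proof. ∎

Lemma 5 and part (d) show that changing the footrule within its class cannot help.

**Corollary 16.** *In the setting of Theorem 15(d), every linear footrule $L$ with $K/\alpha\le L\le K$ has $\alpha=\Omega(\sqrt{\log n})$.*

## 5. DISCUSSION

Both distances have a meaning in retrieval. By duality, $\mathrm{EMD}(\sigma^{[k]},\tau^{[k]})$ is the largest difference in total relevance between the two top-$k$ sets, over all relevance scores that are 1-Lipschitz for $D$. If $D$ is the difference of gains and $\delta_k$ is the drop in the discount, then the area of a swap is the absolute change it causes in DCG. This $D$ is a line metric, so Theorem 15(b) applies.

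The footrule can be computed with $N-1$ minimum-cost matchings. Theorem 15 therefore estimates $K$, within the stated factors, in time polynomial in the length of the expanded list.

For $D_{xy}=|x-y|$ and unit weights, $T$ is the $\ell_1$ distance between corner-sum matrices. This is the distance in the lattice of alternating sign matrices, which completes the Bruhat order [11]. In these terms, a path that must proceed by transpositions can be longer by a factor of order $\sqrt{\log n}$, and by no more.

### 5.1 Divisible elements

Replace every item by $m$ duplicates, and every position by $m$ positions with the same value of $p$. Write $A_m,T_m,K_m,F_m$ for the resulting distances. By duality, $T_m=mT$.

**Theorem 17.** *For every fixed instance, with any metric, $A_m/m\to T$ as $m\to\infty$. Consequently, if $F>0$, then $(1-o(1))K_m\le F_m\le2K_m$.*

*Proof.* Up to swaps of zero area, a ranking is now an $N\times N$ table of nonnegative integers whose rows and columns sum to $m$. A swap adds a $2\times2$ pattern of alternating signs and must keep the table nonnegative. We need to pass from $mP_\sigma$ to $mP_\tau$, where $P_\sigma$ and $P_\tau$ are permutation matrices.

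Apply (3) with $\phi(x,i)$ equal to the matrix units, and pair the terms along optimal bijections. This writes $P_\tau-P_\sigma$ as a sum of such patterns with total area $T$. These patterns decrease each entry at most twice.

First turn $2N$ copies of $P_\sigma$ into the table whose entries all equal 2. This takes an area independent of $m$. With that reserve in place, each of the other $m-2N$ copies can be turned into $P_\tau$ with area $T$. Finally, turn the reserve into $2NP_\tau$. Together with (2), this gives $mT\le A_m\le mT+O(1)$. The last assertion follows from (1) and (2). ∎

## 6. CONCLUSIONS

We extended Kendall's tau and Spearman's footrule so that they support all three kinds of weights, obey the triangle inequality, and treat duplicates as interchangeable. The two extensions remain equivalent for ultrametrics. For tree metrics their worst-case ratio is $\Theta(\sqrt{\log n})$.

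We have not determined the worst case over all metrics, which lies between $\Omega(\sqrt{\log n})$ and $O(\log n)$. The first open case is that of elements in the Euclidean plane. We also do not know whether $K$ can be approximated within a constant factor in polynomial time. By Corollary 16, a linear footrule cannot achieve this.
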